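# Short Proofs of Minimaxity, Admissibility and Inadmissibility Results for the Two-Stage Drop-the-Losers Design

Claude

*Autonomous unpublished manuscript*

**Abstract**: In a two-stage drop-the-losers trial, the treatment that looks better after the first stage is given to further subjects, and its mean is then estimated. For two Gaussian treatments with a common known variance, Masihuddin and Misra (2022) proved that the maximum likelihood estimator (MLE) is minimax, and admissible among location and permutation equivariant estimators. They also gave a criterion for inadmissibility, which applies to the uniformly minimum variance conditionally unbiased estimator (UMVCUE). We give short, self-contained proofs of these results. One integration over a square in the parameter space yields minimaxity and admissibility together, without finding the distribution of the MLE or any Bayes estimator. The same argument shows that the MLE is the unique minimax estimator and is admissible among all estimators. The inadmissibility criterion follows from a comparison of two univariate normal densities.

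*AMS 2010 Subject Classifications:* 62F07 · 62F10 · 62C15 · 62C20

## 1 Introduction

When a clinical trial begins with several treatments, it is economical to abandon the weaker ones at an interim analysis. This is the drop-the-losers design (see Sampson and Sill (2005)). The first-stage data then serve both to choose a treatment and to estimate its effect. The estimand is therefore random, and the usual optimality theory of the sample mean does not apply directly.

For a single stage and two normal populations, minimaxity of the larger sample mean goes back to Stein (1964); see also Sackrowitz and Samuel-Cahn (1986). For two stages, Cohen and Sackrowitz (1989) and Bowden and Glimm (2008) constructed the UMVCUE. Lu et al. (2013) showed that the MLE is not minimax for three or more treatments, and Mazarei and Nematollahi (2019) treated two treatments under reflected normal loss.

The work closest to this note is Masihuddin and Misra (2022), referred to below as MM. They obtain the risk of the MLE from the density of its error and three Gaussian integral identities. A sequence of Bayes estimators then gives minimaxity (their Theorem 3.1), and a second limiting argument gives admissibility in the equivariant class (their Theorem 3.2). Their inadmissibility criterion (Theorem 4.1) rests on a conditional density, which is derived as a limit of ratios of probabilities. Masihuddin and Misra (2023) use the same risk computation and the Bayes method when the variance is unknown.

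We prove all three theorems without using any result of MM. For the first two, we adapt the differential inequality method of Hodges and Lehmann (1951), which Stein (1956) applied to a bivariate normal mean (see also Brown (1988)). The method fits because, at each sample point, the error of the MLE is a constant multiple of one coordinate of the score. For the third theorem we follow MM in using the conditioning principle of Brewster and Zidek (1974). We centre at the pooled mean, however, so that only the conditional law of a two-valued variable is needed.

Section 2 describes the model. Section 3 deals with the MLE, and Section 4 with the inadmissibility criterion and the UMVCUE. Section 5 contains some closing remarks. The two lemmas are proved in the Appendix.

## 2 Preliminaries

Responses to treatment $i$ follow $N(\mu_i,\sigma^2)$, $i=1,2$, where $\mu=(\mu_1,\mu_2)\in\mathbb R^2$ is unknown and $\sigma>0$ is known. The first stage gives independent sample means $\overline X_1,\overline X_2$, each based on $n_1$ subjects. Put $S=1$ if $\overline X_1>\overline X_2$, and $S=2$ otherwise. The second stage gives the mean $\overline Y$ of $n_2$ new responses to treatment $S$. We may thus write

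$$\overline X_1=\mu_1+e_1,\qquad \overline X_2=\mu_2+e_2,\qquad \overline Y=\mu_S+e_3, \tag{2.1}$$

where $e_1,e_2,e_3$ are independent centred normal variables with variances $\sigma^2/n_1$, $\sigma^2/n_1$ and $\sigma^2/n_2$.

Our notation is as follows:

- $n=n_1+n_2$, $\;m=2n_1+n_2$, $\;v=\sigma^2/n$ and $\theta=|\mu_1-\mu_2|$;
- $X=(\overline X_1,\overline X_2,\overline Y)$ and $D=(D_1,D_2)=(\overline X_{3-S}-\overline X_S,\ \overline Y-\overline X_S)$;
- $\phi$ and $\Phi$: the standard normal density and distribution function;
- $I_A$: the indicator of an event $A$.

At a point $x=(x_1,x_2,y)$ with selected index $s=s(x)$, the density of $X$ is

$$p_\mu(x)=C\exp\left\{-\frac{n_1(x_1-\mu_1)^2+n_1(x_2-\mu_2)^2+n_2(y-\mu_s)^2}{2\sigma^2}\right\}, \tag{2.2}$$

where $C$ depends on neither $x$ nor $\mu$. Since $p_\mu>0$, the null sets are those of Lebesgue measure for every $\mu$.

An estimator is a measurable real function $\delta$ of $X$, and its risk is $R(\mu,\delta)=\mathbb E_\mu(\delta-\mu_S)^2$. The MLE of $\mu_S$ is

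$$\delta_M=\frac{n_1\overline X_S+n_2\overline Y}{n}.$$

Its risk is known to be constant (MM, Lemma 2.2(ii)). A symmetry argument is enough to see this.

**Lemma 2.1.** *For every $\mu\in\mathbb R^2$, $R(\mu,\delta_M)=v$.*

The proof is given in the Appendix.

## 3 Minimaxity and admissibility of the MLE

Let $B_r=[-r,r]^2$ be a square in the parameter space, and let $d\ell$ denote length on its boundary $\partial B_r$. Fix $x$, and with it $s=s(x)$. Differentiating (2.2) gives

$$(\delta_M(x)-\mu_s)\,p_\mu(x)=v\,\frac{\partial p_\mu(x)}{\partial\mu_s}.$$

The integral of the right side over $B_r$ is $v$ times the difference of the integrals of $p_\mu(x)$ along two opposite sides of $B_r$. Hence, whichever treatment is selected,

$$\left|\int_{B_r}(\delta_M(x)-\mu_s)\,p_\mu(x)\,d\mu\right|\le v\int_{\partial B_r}p_\mu(x)\,d\ell(\mu). \tag{3.1}$$

The next theorem contains Theorems 3.1 and 3.2 of MM.

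**Theorem 3.1.** *If an estimator $\delta$ satisfies $R(\mu,\delta)\le v$ for all $\mu\in\mathbb R^2$, then $\delta=\delta_M$ almost everywhere. Consequently, $\delta_M$ is admissible among all estimators and is, up to null sets, the unique minimax estimator of $\mu_S$.*

*Proof.* Put $h=\delta-\delta_M$ and $H(\mu)=\mathbb E_\mu h^2$. By Lemma 2.1,

$$H(\mu)+2\,\mathbb E_\mu[h(\delta_M-\mu_S)]=R(\mu,\delta)-v\le0. \tag{3.2}$$

Also $H(\mu)\le 2R(\mu,\delta)+2v\le4v$, and so $\mathbb E_\mu|h(\delta_M-\mu_S)|\le2v$. These bounds justify the uses of Fubini's theorem below. Define

$$f(r)=\int_{\partial B_r}H\,d\ell,\qquad F(r)=\int_{B_r}H\,d\mu=\int_0^r f(t)\,dt.$$

Integrate (3.2) over $B_r$, apply (3.1), and use the Cauchy–Schwarz inequality. As $\partial B_r$ has length $8r$,

$$
\begin{aligned}
F(r)&\le-2\int_{\mathbb R^3}h(x)\int_{B_r}(\delta_M(x)-\mu_{s(x)})\,p_\mu(x)\,d\mu\,dx\\
&\le 2v\int_{\partial B_r}\mathbb E_\mu|h|\,d\ell(\mu)\;\le\;2v\sqrt{8rf(r)}.
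\end{aligned}\tag{3.3}
$$

Suppose that $h$ does not vanish almost everywhere. Then $H>0$ everywhere, so $F(1)>0$. The function $F$ is increasing and locally Lipschitz, with $F'=f$ almost everywhere. Therefore (3.3) gives, for every $r>1$,

$$\frac1{F(1)}\ge\frac1{F(1)}-\frac1{F(r)}=\int_1^r\frac{f(t)}{F(t)^2}\,dt\ge\frac{\log r}{32v^2}.$$

This is false for large $r$. Hence $\delta=\delta_M$ almost everywhere.

It follows that every estimator not almost everywhere equal to $\delta_M$ has risk greater than $v$ at some $\mu$. Since $\delta_M$ has constant risk $v$, it is admissible and uniquely minimax. ∎

## 4 Inadmissibility of equivariant estimators and of the UMVCUE

The location and permutation equivariant estimators considered by MM are those of the form

$$\delta_\psi=\delta_M+\psi(D_1,D_2),$$

with $\psi$ real-valued and measurable. We compare them with the pooled mean

$$\delta_P=\frac{n_1(\overline X_1+\overline X_2)+n_2\overline Y}{m}=\delta_M-\frac{n_1}{m}G,
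\qquad\text{where}\quad G=\delta_M-\overline X_{3-S}=\frac{n_2}{n}D_2-D_1. \tag{4.1}$$

Here $G$ is the estimated advantage of the selected treatment. The following lemma is equivalent to Lemma 4.1(b) of MM. In this form it can be proved without the conditional density of $\overline X_S-\mu_S$.

**Lemma 4.1.** *Let $\tau^2=\sigma^2/n+\sigma^2/n_1$. For every $\mu\in\mathbb R^2$,*

$$\mathbb E_\mu(\mu_S-\delta_P\mid D)=\frac{n_1\theta}{m}\tanh\left(\frac{\theta G}{\tau^2}\right).$$

The proof is given in the Appendix.

Thus, given $D$, the best correction to $\delta_P$ never points away from $\delta_M$. An estimator that makes a correction in that direction does better by making none. This is the reasoning familiar from positive-part Stein estimators (Baranchik (1964)), and it gives Theorem 4.1 of MM.

**Theorem 4.1.** *For an equivariant estimator $\delta_\psi$, let*

$$A=\{\delta_\psi<\delta_P\le\delta_M\}\cup\{\delta_M\le\delta_P<\delta_\psi\},\qquad
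\delta_\psi^I=\begin{cases}\delta_P&\text{on }A,\\ \delta_\psi&\text{otherwise.}\end{cases}$$

*Then, for every $\mu\in\mathbb R^2$,*

$$R(\mu,\delta_\psi)\ge R(\mu,\delta^I_\psi)+\mathbb E_\mu\big[(\delta_\psi-\delta_P)^2I_A\big]. \tag{4.2}$$

*If $\mathbb P_\mu(A)>0$ for some $\mu$, then $\delta_\psi$ is inadmissible, and $R(\mu,\delta^I_\psi)<R(\mu,\delta_\psi)$ at every $\mu$ where the two risks are not both infinite.*

*Proof.* By (4.1), $u=\delta_\psi-\delta_P$ is a function of $D$, and $A=\{u\ne0,\ uG\le0\}$. Since $\delta_P-\mu_S$ is square integrable, Lemma 4.1 gives

$$\mathbb E_\mu[(\delta_\psi-\mu_S)^2\mid D]=\mathbb E_\mu[(\delta_P-\mu_S)^2\mid D]+u^2-\frac{2n_1\theta}{m}\,u\tanh\left(\frac{\theta G}{\tau^2}\right).$$

On $A$ we have $u\tanh(\theta G/\tau^2)\le0$, and off $A$ we have $\delta_\psi=\delta_\psi^I$. Taking expectations proves (4.2).

If $A$ has positive probability for one $\mu$, it has positive probability for all $\mu$. The last term of (4.2) is then always positive, which gives the strict inequality. So $\delta_\psi^I$ dominates $\delta_\psi$ if the risk of $\delta_\psi$ is finite somewhere. If that risk is infinite everywhere, then $\delta_M$ dominates $\delta_\psi$. ∎

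We apply the theorem to $\delta_0=\overline X_S=\delta_M-n_2D_2/n$ and to the UMVCUE of Bowden and Glimm (2008),

$$\delta_{BG}=\delta_M-\sigma\sqrt{\frac{n_1}{n_2n}}\;\frac{\phi(Q)}{\Phi(Q)},\qquad Q=\sqrt{\frac{n_1n}{n_2}}\;\frac G\sigma .$$

**Corollary 4.1.1.** *(a) The UMVCUE is inadmissible and is dominated by*

$$\delta^I_{BG}=\begin{cases}\delta_P,&\text{if } 0\le G<\dfrac{m\sigma}{\sqrt{n_1n_2n}}\,\dfrac{\phi(Q)}{\Phi(Q)},\\[2mm] \delta_{BG},&\text{otherwise.}\end{cases}$$

*(b) The estimator $\delta_0$ is inadmissible and is dominated by the estimator $\delta_0^I$ of Theorem 4.1.*

*Proof.* Both estimators are equivariant. Both have finite risk, because $\phi(q)/\Phi(q)=O(1+|q|)$ and so they grow at most linearly in $X$. It remains to find a nonempty open set inside $A$.

(a) Since $\delta_{BG}<\delta_M$, (4.1) shows that $A$ is the event displayed above. By continuity of $\phi/\Phi$, it contains $\{0<G<\varepsilon\}$ for some $\varepsilon>0$.

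(b) Here $A$ contains the open set $\{\delta_M<\delta_P<\overline X_S\}$. For any fixed $x_1,x_2$, this set contains $(x_1,x_2,y)$ when $y$ is sufficiently negative. ∎

**Remark 4.1.1.** MM state their theorem in terms of $c=n_1(nD_1-n_2D_2)/(nm)$, which equals $\delta_P-\delta_M$. Thus $A=\{\psi<c\le0\}\cup\{0\le c<\psi\}$, and $\delta^I_\psi$ is exactly their improved estimator. Their hypothesis is printed with $0\le c\le\psi$ in the second event. The last inequality must be read as strict, because $\psi=c$ satisfies the printed hypothesis but gives $\delta^I_\psi=\delta_\psi$. Nothing is lost by this reading: if $A$ is null, the two estimators have the same risk.

## 5 Concluding Remarks

The three theorems of MM follow from the independence of uncorrelated jointly normal variables and elementary calculus. The proof of Theorem 3.1 needs no Gaussian integral identities, posterior distributions, reduction by invariance or continuity of risk functions. It also removes the restriction to equivariant competitors.

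The selection rule enters that proof only through Lemma 2.1, which uses just the fact that $S$ is a function of $\overline X_1-\overline X_2$. Theorem 3.1 therefore holds for every measurable rule of this kind. One example is the rule that keeps a standard treatment unless its rival leads by a fixed margin.

## Appendix

**Proof of Lemma 2.1.** We have

$$e_S^2=\tfrac12(e_1^2+e_2^2)\pm\tfrac12(e_1-e_2)(e_1+e_2),$$

with the plus sign exactly when $S=1$. For fixed $\mu$, the sign is a function of $e_1-e_2$. Since $e_1+e_2$ is centred and independent of $e_1-e_2$, the last term has mean zero. Hence $\mathbb E_\mu e_S^2=\sigma^2/n_1$. As $e_3$ is centred and independent of $e_S$,

$$R(\mu,\delta_M)=\mathbb E_\mu\left(\frac{n_1e_S+n_2e_3}{n}\right)^2=\frac{n_1\sigma^2+n_2\sigma^2}{n^2}=v.\qquad∎$$

**Proof of Lemma 4.1.** Put $\Delta_s=\mu_s-\mu_{3-s}$ and $\bar e=(n_1e_1+n_1e_2+n_2e_3)/m$. By (2.1), $\mu_S-\delta_P=n_1\Delta_S/m-\bar e$. The centred variable $\bar e$ has the same covariance $\sigma^2/m$ with each $e_i$. It is therefore independent of the vector of differences $e_i-e_j$, which determines $D$ for fixed $\mu$. Thus

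$$\mathbb E_\mu(\mu_S-\delta_P\mid D)=\frac{n_1}{m}\,\mathbb E_\mu(\Delta_S\mid D). \tag{A.1}$$

Fix $s\in\{1,2\}$. On $\{S=s\}$, the pair $(G,D_2)$ equals

$$(G_s,V_s)=\left(\Delta_s+\frac{n_1e_s+n_2e_3}{n}-e_{3-s},\ \ e_3-e_s\right).$$

The variables $G_s$ and $V_s$ are jointly normal and uncorrelated, hence independent. We have $G_s\sim N(\Delta_s,\tau^2)$, and the density $k$ of $V_s$ does not depend on $s$. Moreover, $G_s-n_2V_s/n=\overline X_s-\overline X_{3-s}$, so $\{S=s\}=\{G_s>n_2V_s/n\}$ up to a null set. The joint density of $(S,G,D_2)$ at $(s,g,d)$ is therefore

$$\frac1\tau\,\phi\left(\frac{g-\Delta_s}{\tau}\right)k(d)\,I_{\{g>n_2d/n\}}.$$

Now $(G,D_2)$ is a one-to-one function of $D$, and $\{\Delta_1,\Delta_2\}=\{\theta,-\theta\}$. Hence $\mathbb P_\mu(S=s\mid D)$ is proportional, as a function of $s$, to $\exp(\Delta_sG/\tau^2)$. This gives $\mathbb E_\mu(\Delta_S\mid D)=\theta\tanh(\theta G/\tau^2)$, and the lemma follows from (A.1). ∎
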